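# Bubble Sort for Higher Moments of the Guessing Cost: Exponential Worst-Case Time and PSPACE-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guessing cost is the total price of the guesses needed to identify a random variable when each of its $M$ values has its own price. To minimize the $\rho$-th moment of this cost, Arslan and Haytaoglu proposed a bubble sort that exchanges adjacent guesses whenever the moment decreases, and stated that it reaches the optimum in $\Theta(M^2)$ worst-case time. This holds for $\rho=1$. For every fixed $\rho>1$, we construct instances with $M=7m+5$ on which the algorithm makes at least $2^m$ passes, although it starts from the strategy that minimizes the mean cost. For every fixed rational $\rho>1$, we show that deciding which value it finally guesses second is PSPACE-hard, and PSPACE-complete if $\rho$ is an integer. Its output therefore cannot be reproduced in polynomial time unless P = PSPACE. Finally, over arbitrary input orders, its worst-case ratio to the optimal moment is $(1+o(1))\rho/\kappa$ as $\rho\to\infty$, where $\kappa$ is the value of a one-sided search problem.

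## I. Introduction

A guesser who knows the distribution of a finite random variable $X$ tests its values one at a time until the right one is found. If all tests have the same price, the order of decreasing probability minimizes every positive moment of the number of guesses [2], [3].

Arslan and Haytaoglu [1] attach a cost $c_i$ to the value with probability $p_i$ and study the moments of the accumulated cost. The best order now depends on the moment. Their Algorithm 1 searches for it by a bubble sort. They state that the sort converges to an optimal strategy in quadratic time and that merge sort or heap sort could replace it, and they use its output as the benchmark for their entropy bounds. This paper establishes the limits of that method for $\rho>1$.

### A. Background and Past Work

Minimizing the $\rho$-th moment is the single-machine scheduling problem $1\,||\sum w_jC_j^\rho$, with probabilities as weights and costs as processing times. For $\rho=1$ it is solved by Smith's rule, which sorts by decreasing $p_i/c_i$ [4]. For other exponents, Bansal et al. [5] analyze how the preferred order of two adjacent jobs depends on their starting time, and they list the complexity of finding an optimum as open. A polynomial-time approximation scheme is known [7]. Höhn and Jacobs [6] determined the worst-case ratio of Smith's rule, which is $(1+o(1))\rho$ for large $\rho$.

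We know of no earlier superpolynomial lower bound for adjacent exchanges under this objective. A related result in scheduling is the existence of exponentially long, suitably chosen sequences of improving 3-swaps for the makespan on parallel machines [8]. In our setting, the algorithm dictates which exchange comes next.

Our construction borrows three ideas. Gadgets that reset and rerun a smaller gadget appear in Vattani's lower bound for $k$-means [9]. Disser and Skutella [10] perturb an exponential execution of the simplex method so that it enumerates subset sums. PSPACE-hardness of the output of a specified improvement algorithm goes back to [11], and was proved for Dantzig's simplex rule in [12]. The difficulty here is that there is no graph or circuit in which to place gadgets. Each choice carries only two numbers, and the algorithm fixes how all pairs interact.

### B. Motivating Example and Contribution

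Consider the following instance from [5], with $\rho=2$, costs $13,8,1$ and probabilities $7/13,5/13,1/13$. Name each choice by its cost. At the start of the list it is better to guess 8 before 1, but after 13 it is better to guess 1 before 8. Thus one exchange can undo the reason for another, and the usual count of inversions does not bound the running time.

The order $(1,13,8)$ has second moment $3793/13$, and its two adjacent exchanges give $3799/13$ and $3794/13$. The sort stops there, although $(8,1,13)$ achieves $3789/13$.

We show how large these two effects can become.

1. For every fixed $\rho>1$, the sort can need $2^{\Omega(M)}$ passes (Theorem 3.4).
2. For every fixed rational $\rho>1$, it can evaluate quantified Boolean formulas, so predicting its output is PSPACE-hard (Theorem 3.5).
3. Over arbitrary input orders, its worst-case ratio to the optimum grows linearly in $\rho$, and we identify the leading constant (Theorem 4.1).

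The first two results hold even if the input is sorted by Smith's rule. They contrast with the fact that *some* strategy admitting no improving adjacent exchange is easy to find (Proposition 2.1).

### C. Organization

Section II describes the algorithm and reduces its analysis to a sorting process on lines. Section III builds logical operations from such processes and proves the two complexity bounds. Section IV treats the quality of the output, and Section V concludes. The longer proofs are in the appendices.

### D. Notation

A strategy $\mathcal G$ is an ordering of the $M$ choices, and $C_{\mathcal G}(x)$ is the total cost of the guesses up to and including $x$. Multiplying all costs or all probabilities by a constant changes no comparison between strategies. We therefore use unnormalized weights and arbitrary positive costs when convenient. Constants in $O_\rho(\cdot)$ depend only on $\rho$.

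## II. Problem Statement and Sorting Strategy

Fix $\rho>1$. If the choices are numbered in the order in which they are guessed and $C_j=c_1+\dots+c_j$, then
$$\mathbb E[C_{\mathcal G}(X)^\rho]=\sum_{j=1}^M p_jC_j^\rho .$$

**Algorithm 1** ([1]). Start from the input order. In one *pass*, for $j=1,\dots,M-1$, exchange the choices currently in positions $j$ and $j+1$ if
$$\big[C_{j+1}^\rho-(C_{j+1}-c_j)^\rho\big]p_{j+1}>\big[C_{j+1}^\rho-C_j^\rho\big]p_j. \tag{1}$$
Stop after a pass without exchanges.

Condition (1) says that the exchange strictly decreases the moment, so the algorithm terminates. Call a strategy *stable* if (1) fails for every $j$. Define
$$\varphi(z)=\frac{1-(1-z)^\rho}{\rho z}=\int_0^1(1-sz)^{\rho-1}\,ds,\qquad \pi_i(\tau)=\frac{p_i}{c_i\,\varphi(c_i/\tau)}. \tag{2}$$
The function $\varphi$ decreases from $1$ to $1/\rho$ on $[0,1]$. Since $\tau^\rho-(\tau-c)^\rho=\rho\tau^{\rho-1}c\,\varphi(c/\tau)$, condition (1) is equivalent to
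$$\pi_{j+1}(C_{j+1})>\pi_j(C_{j+1}).$$

The next observation is a backward greedy rule in the manner of Lawler [13].

**Proposition 2.1.** *A stable strategy can be found with $O(M^2)$ evaluations and comparisons of the indices $\pi_i$.*

*Proof.* Let $\tau$ be the total cost of the unplaced choices. Put one that minimizes $\pi_i(\tau)$ in the last free position, and repeat. Its eventual predecessor was also a candidate, so the two are not exchanged. ∎

Our constructions use a simpler process, in which the indices are linear.

**Definition 2.1.** A *line list* is a finite set of items with distinct positive integer costs $c_i$ and lines $K_i(t)=\theta_i-c_it$, where $\theta_i\in\mathbb Z$.

A *run from offset $y$* starts with the items in increasing order of cost and performs left-to-right passes forever. When an item $i$ is compared with its right neighbor $j$, let $t$ be $y$ plus the total cost of the items preceding the pair. The two are exchanged if $K_i(t)<K_j(t)$ and kept if $K_i(t)>K_j(t)$. Each tie may be resolved either way.

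**Proposition 2.2.** *Fix $\rho>1$. Take a line list and an integer $R$ with $\sum_i c_i\le R$ and $|\theta_i|\le R$ for all $i$. There is a guessing instance, consisting of one extra choice followed by the items in increasing order of cost, with the following properties.*

1. *The input order has strictly decreasing ratios $p_i/c_i$.*
2. *Algorithm 1 never moves the extra choice. Its passes on the other choices, continued past termination, form a run from offset $0$.*
3. *The costs are integers with $O_\rho(1+\log R)$ bits. If $\rho$ is rational, the probabilities are rationals with $O_\rho(1+\log R)$ bits, and the instance is computable in polynomial time.*

*Proof.* See Appendix A. ∎

## III. Lower Bounds on the Complexity of Sorting

### A. Modules and Their Operations

We regard a line list as a device that reads its offset. It answers yes by bringing its most expensive item, the *leader*, to the front.

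**Definition 3.1.** Let $L\ge10$ and $0\le Y\le L/10$ be integers. A *module of scale $L$ and range $Y$* is a line list with $N\ge4$ items that satisfies the following conditions.

- **(M1)** The leader costs $9L$, every other item costs at most $8.1L$, and the total cost is at most $50L$.
- **(M2)** $|\theta_i|\le200L^2$ for all $i$.
- **(M3)** $K_i(t)>K_j(t)$ whenever $c_i<c_j$ and $t\ge200L$.
- **(M4)** Each $y\in\{0,\dots,Y\}$ is either accepted or rejected. It is *accepted at time $T(y)$* if, in every run from $y$, the leader first reaches the front in pass $T(y)$. It is *rejected* if the leader reaches the front in no run from $y$.

An item moves left by at most one position per pass, so $T(y)\ge N-1\ge3$. Condition (M3) provides a reset: at a large offset, the process sorts the module back into its initial order.

**Lemma 3.1 (Test).** *For integers $L\ge10$, $0\le Y\le L/10$ and $-1\le b\le Y$, there is a four-item module of scale $L$ and range $Y$ that accepts $y$ exactly when $y\ne b$. All its acceptance times equal $3$.*

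*Proof.* See Appendix B. ∎

**Lemma 3.2 (Conjunction).** *Let $I$ be a module with $N$ items, scale $L$ and range $Y$, and let $a\in\{0,\dots,Y\}$. There is a module with $N+7$ items, scale $\Lambda=10^4L$ and range $Y-a$ that accepts $y$ exactly when $I$ accepts both $y$ and $y+a$. It then does so at time*
$$T(y)+T(y+a)+3N+6. \tag{3}$$
*Its leader has intercept $187\Lambda^2$, and its other intercepts are at most $175\Lambda^2$. In particular, a leader that reaches the front stays there.*

*Proof.* See Appendix C. ∎

The seven new items are much more expensive than those of $I$. They wait while $I$ runs. When the leader of $I$ reaches the front of its block, it releases one of them. The resulting exchanges shift $I$ to a large offset, where it is reset, and then return it to a position exactly $a$ units later than before. There it runs a second time.

Start from Lemma 3.1 with $b=-1$ and apply Lemma 3.2 $m$ times with $a=0$. We call the result a *timer of depth $m$*. It has $7m+4$ items and accepts every offset in its range at the same time $T_m$. By (3), $T_0=3$ and $T_{m+1}=2T_m+21m+18$. Hence
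$$T_m=42\cdot2^m-21m-39\ \ge\ 2^m. \tag{4}$$

A rejecting module gives no signal, so we detect rejection by running a timer beside it. Say that $U$ *bounds* a module if its number of items and all its acceptance times are at most $U$.

**Lemma 3.3 (Negation).** *Let $I$ be a module with $N$ items, scale $L$ and range $Y$, bounded by $U$. Put $m=\lceil\log_2(3U)\rceil$. There is a module with $N+7m+8$ items, scale $10^{4m+7}L$ and range $Y$, bounded by $300U$, that accepts exactly the offsets rejected by $I$.*

*Proof.* See Appendix D. ∎

All three constructions are explicit and take time polynomial in the bit length of the resulting module.

### B. An Exponential Number of Passes

**Theorem 3.4.** *Fix a real $\rho>1$. For every $m\ge0$, there is an instance with $M=7m+5$ choices and integer costs of $O_\rho(M)$ bits on which Algorithm 1 makes at least $42\cdot2^m-21m-39$ passes. The input order is the unique strategy that minimizes the mean guessing cost.*

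*Proof.* Take a timer of depth $m$ with initial scale $10$ and range $0$. Its final scale is $10^{4m+1}$, so by (M1) and (M2), Proposition 2.2 applies with $\log R=O(M)$. The leader moves in pass $T_m$. A pass without exchanges is followed only by such passes, so the algorithm cannot have stopped earlier. The last assertion follows from Smith's rule and part 1 of Proposition 2.2. ∎

### C. Hardness of Predicting the Output

**Theorem 3.5.** *Fix a rational $\rho>1$. Given integer costs and rational probabilities in binary, and a choice $x$, it is PSPACE-hard to decide whether $x$ is the second guess in the output of Algorithm 1. This remains true when the input is sorted by decreasing $p_i/c_i$. For integer $\rho\ge2$, the problem is PSPACE-complete.*

*Proof.* We reduce from quantified subset sum (see [14]), which asks whether
$$Q_1x_1\in\{0,1\}\ \cdots\ Q_nx_n\in\{0,1\}:\quad\sum_i a_ix_i=b. \tag{5}$$
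Here $a_i$ and $b$ are nonnegative integers and each $Q_i$ is $\forall$ or $\exists$.

For completeness, we recall why this is PSPACE-hard. Take a quantified 3-CNF formula, whose truth is PSPACE-hard to decide [15]. Add innermost existential bits: a bit $\bar x$ for each variable $x$, and two bits $z,z'$ for each clause. Require $x+\bar x=1$ for each variable, and $\ell_1+\ell_2+\ell_3+z+z'=3$ for each clause with literals $\ell_1,\ell_2,\ell_3$. Give each equation its own decimal digit. No carries occur, so the system becomes a single equation of the form (5).

Put $Y=b+\sum_i a_i$. Lemma 3.1 with $L=10(Y+1)$, followed by Lemma 3.3, gives a module $I_n$ that accepts only $y=b$. For $i=n,\dots,1$, form $I_{i-1}$ from $I_i$ as follows.

- If $Q_i=\forall$, apply Lemma 3.2 with $a=a_i$.
- If $Q_i=\exists$, negate, apply Lemma 3.2 with $a=a_i$, and negate again.

By induction, $I_i$ has range $Y-\sum_{k>i}a_k$, and it accepts $y$ exactly when
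$$Q_{i+1}x_{i+1}\cdots Q_nx_n:\quad y+\sum_{k>i}a_kx_k=b.$$
Apply Lemma 3.2 once more to $I_0$, with $a=0$. In every run of the resulting module from offset $0$, the leader eventually stays in front if (5) is true, and never reaches the front otherwise.

There are $O(n)$ operations. The first module is bounded by $4$. A conjunction multiplies the bound by at most $7$, by (3), and a negation multiplies it by at most $300$. Every timer therefore has depth $O(n)$. The final module has $O(n^2)$ items, and its numbers have $O(n^2+\log(Y+1))$ bits.

Proposition 2.2 converts this module in polynomial time into a guessing instance sorted by decreasing ratio. In the output of Algorithm 1, the leader is second exactly when (5) is true.

For integer $\rho$, condition (1) can be evaluated exactly in polynomial time. Running the algorithm while storing only the current order takes polynomial space. ∎

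**Remark 3.1.** For rational $\rho>1$, neither merge sort, heap sort nor any other polynomial-time procedure can always return the strategy of Algorithm 1, unless P = PSPACE. Theorem 3.5 concerns this particular stable strategy. It makes no claim about the complexity of finding an optimal one.

**Remark 3.2.** For integer $\rho$, large numbers are necessary. If the costs are integers and the probabilities are multiples of $1/D$, each exchange gains at least $1/D$. There are then at most $D(\sum_i c_i)^\rho$ exchanges.

## IV. Bounds on the Moments Achieved by Sorting

Let $\Gamma(\rho)$ be the supremum, over all instances and input orders, of the moment achieved by Algorithm 1 divided by the optimal moment. Every output is stable, and a stable input is returned unchanged. So $\Gamma(\rho)$ is also the worst ratio of a stable strategy.

Define
$$\kappa=\inf\Big\{\sum_{k\ge1}x_ke^{-x_{k-1}}\ :\ 0=x_0<x_1<x_2<\cdots,\ x_k\to\infty\Big\}. \tag{6}$$
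This is the value of the one-sided search problem for an exponentially distributed target [16]. Comparison with $\int_0^\infty e^{-x}dx$ gives $\kappa\ge1$, and the choice $x_k=k$ gives $\kappa<2.51$. Numerically $\kappa\approx2.36$, but we do not use this value.

**Theorem 4.1.** *For every $\rho>1$,*
$$\frac{\rho^2}{\kappa(\rho+1)}\le\Gamma(\rho)\le\rho+1.$$
*Moreover, $\Gamma(\rho)/\rho\to1/\kappa$ as $\rho\to\infty$.*

*Proof.* See Appendix E. ∎

**Remark 4.1.** The upper bounds apply to every stable strategy. The quadratic procedure of Proposition 2.1 therefore has a worst-case guarantee at least as good as that of Algorithm 1. The lower bound, unlike those of Section III, uses input orders that need not follow Smith's rule.

## V. Conclusions and Future Work

For every $\rho>1$, the dependence of a comparison on the cost already spent makes the worst-case time of bubble sort exponential. For rational $\rho>1$, it also makes the output PSPACE-hard to predict. For large $\rho$, the moment returned can exceed the optimum by a factor asymptotic to $\rho/\kappa$, and no more.

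Two questions remain. For $0<\rho<1$, the lines of Definition 2.1 slope the other way and our construction does not apply. For $\rho>1$, we do not know whether some other rule for selecting improving adjacent exchanges always terminates in polynomially many steps.

## Appendix A: Proof of Proposition 2.2

Put $\mu=(\rho-1)/2>0$ and $\nu=(\rho-1)(\rho-2)/6$. Then $\varphi(z)=1-\mu z+\nu z^2+O_\rho(z^3)$ for $0\le z\le1/2$.

Let $A=A_\rho R^3$, where $A_\rho$ is a sufficiently large integer depending only on $\rho$. Give the extra choice cost $A$ and weight $2A$. Give item $i$ cost $c_i$ and weight
$$p_i=c_i\Big(1-\frac{\mu c_i}{A}+\frac{\nu c_i^2+\mu(\theta_i+c_i^2)}{A^2}\Big).$$
The weights are positive, and normalizing them gives part 3.

We have $p_i/c_i=1-\mu c_i/A+O_\rho(R^2/A^2)$. Distinct costs differ by at least $1$, so for large $A_\rho$ these ratios decrease strictly with the cost. They are also below the ratio $2$ of the extra choice. This proves part 1.

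For $0\le s\le R$,
$$\varphi\Big(\frac{c_i}{A+s}\Big)=1-\frac{\mu c_i}{A}+\frac{\nu c_i^2+\mu c_is}{A^2}+O_\rho\Big(\frac{R^3}{A^3}\Big),$$
and therefore
$$\pi_i(A+s)=1+\frac{\mu}{A^2}(\theta_i+c_i^2-c_is)+O_\rho\Big(\frac{R^3}{A^3}\Big). \tag{7}$$
These indices are below $2$. The extra choice has index at least $2$, because $\varphi\le1$, so it never moves.

Suppose that adjacent items $i,j$ are preceded by the extra choice and by items of total cost $t$. They are compared at $s=t+c_i+c_j$, where $\theta_i+c_i^2-c_is=K_i(t)-c_ic_j$. By (7),
$$\pi_j(A+s)-\pi_i(A+s)=\frac{\mu}{A^2}\Big(K_j(t)-K_i(t)+O_\rho(1/A_\rho)\Big).$$
The difference $K_j(t)-K_i(t)$ is an integer. For large $A_\rho$, it determines the sign whenever it is nonzero. This proves part 2. ∎

## Appendix B: Proof of Lemma 3.1

Use items $1,2,4,9$, where item $j$ costs $jL$. With $v=t-b$, their lines are
$$K_1=-100L^2-Lv,\quad K_2=-2Lv,\quad K_4=1-4Lv,\quad K_9=28L^2-1-9Lv.$$
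Conditions (M1) and (M2) are immediate. For (M3), the costs differ by at least $L$, the displayed constant terms differ by at most $128L^2$, and $v\ge199L$.

Every comparison in a run has $v\le14L$, where $K_1$ is strictly lowest. So the first pass carries item 1 to the end, where it stays, and leaves the order $(2,4,9,1)$. For integer $v$,
$$K_4>K_2\iff v\le0,\qquad K_9>K_2\iff v<4L,$$
and neither pair can tie. Also $K_9>K_4$ whenever $v\le5L$.

- If $y>b$, the second pass gives $(2,9,4,1)$, and the third brings 9 to the front.
- If $y<b$, the second pass gives $(4,9,2,1)$, and the third brings 9 to the front.
- If $y=b$, the second pass gives $(4,2,9,1)$, and this order never changes. ∎

## Appendix C: Proof of Lemma 3.2

We first describe a way of surrounding a module with large items. It is used again in Appendix D.

### 1) The frame

Let $\Lambda=10^4L$. A *frame* consists of a positive integer $h\le21$, a set of labels $j\in\{1,\dots,9\}$, and an integer $d_j$ for each label. Some labels are *triggers*, and they satisfy $d_j=j(h-j)$.

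The items of $I$ are called *small*. They keep their costs, and their lines become $K_i(t-h\Lambda)$. For each label $j$, add a *large* item of cost $j\Lambda$, except that label 8 costs $8\Lambda+a$. Its intercept is $d_j\Lambda^2$, increased by $8.5jL\Lambda$ if $j$ is a trigger. All these numbers are integers.

Consider a run from an offset $y$ with $0\le y\le Y-a$. At any comparison, write $t=s\Lambda+r$, where $s$ is the sum of the labels of the large items preceding the pair. We call $s$ the *nominal position*. By (M1), $0\le r\le51L$ and $t\le43\Lambda$. The *nominal value* of a large item $j$ is $d_j-js$, and that of a small item is $0$.

**Fact 1.** *If two nominal values differ, they decide the comparison.*

For a large item, the line differs from $\Lambda^2$ times the nominal value by at most
$$8.5\cdot9L\Lambda+9\Lambda r+at<600L\Lambda.$$
For a small item, the difference is at most $200L^2+9L\cdot43\Lambda<600L\Lambda$. Since $600L\Lambda=0.06\Lambda^2$ and nominal values are integers, the fact follows.

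When the small items are consecutive, we denote their block by O.

**Fact 2.** *Suppose a trigger $j$ meets O from the left at nominal position $h-j$. If the leader of $I$ is not first in O, the trigger stays in place (it "holds"). Otherwise it crosses all of O in that pass (it "fires").*

At $t=(h-j)\Lambda+r$, the line of a small item $i$ minus that of the trigger equals
$$j\Lambda(c_i+r-8.5L)+(\theta_i-c_ir), \tag{8}$$
where $\theta_i$ is the intercept in $I$. The last term has absolute value at most $659L^2$.

For the first item of O, we have $r\le y+a\le0.1L$. If this item is not the leader, then $c_i+r-8.5L\le-0.3L$, so (8) is negative. If it is the leader, then $c_i+r\ge9L$, both for it and for every later item of O. So (8) is positive throughout the block. This proves Fact 2.

A *nominal pass* treats O as a single item of cost $0$ and value $0$, and decides comparisons by Facts 1 and 2. Three kinds of nominal pass will occur.

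**(a) O is not exchanged.** One real pass moves the large items as the nominal pass does, and performs one pass inside O. If O is at nominal position $h$, this is a pass of $I$ at offset $y$, or at offset $y+a$ if item 8 precedes O.

**(b) A large item crosses O from left to right.** This takes one real pass. No two small items are compared, so their order is unchanged.

**(c) O crosses a segment $Q$ of large items from left to right, and nothing else moves.** This takes exactly $N$ real passes. If the new nominal position of O exceeds $h$, then O ends in increasing order of cost.

To prove (c), write the initial order as $P\,\mathrm O\,Q\,P'$. We claim that after $k\le N$ passes it is $P\,\mathrm O'\,Q\,\mathrm O''\,P'$, with $k$ small items in $\mathrm O''$. In the next pass, every comparison involving a large item has the same nominal values as in the nominal pass. So whichever item is carried to the end of $\mathrm O'$ crosses $Q$ and enters $\mathrm O''$, while $P$ and $P'$ stay fixed. This proves the claim.

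If the new nominal position exceeds $h$, comparisons inside $\mathrm O''$ have $t-h\Lambda\ge\Lambda>200L$. By (M3), each arriving item is then inserted into its place in increasing order of cost.

### 2) The seven large items

Take $h=21$, triggers 5 and 6, and the following values.

| $j$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| $d_j$ | 57 | 16 | 80 | 90 | 175 | 167 | 187 |

Table I gives the run when $I$ accepts both $y$ and $y+a$. Each row lists all seven comparisons of a nominal pass, as the nominal values of the left and right items. The sign < means an exchange, H means that a trigger holds, and F means that it fires.

**Table I. The conjunction.**

| Row | Order before the pass | Comparisons | Real passes |
|---|---|---|---|
| 1 | O 3 4 5 6 7 8 9 | 0<57, 0<4, 0<45, 0<18, 0<49, 0>−33, −33>−38 | $N$ |
| 2 | 3 4 5 6 7 O 8 9 | 57>16, 4<65, −16<42, −40<77, −68<0, −68<−1, −100<−74 | 1 |
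| 3 | 3 5 6 7 O 8 9 4 | 57<80, 42<60, 24<98, 3>0, 0>−1, −1>−2, −74>−100 | 1 |
| 4 | 5 6 7 3 O 8 9 4 | 80<90, 50<133, 15<18, H, 0>−1, −1>−2, −74>−100 | 1 |
| 5 | 6 7 3 5 O 8 9 4 | 90<175, 48>36, 18>15, H, 0>−1, −1>−2, −74>−100 | 1 |
| 6 | 7 6 3 5 O 8 9 4 | 175>90, 48>36, 18>15, H, 0>−1, −1>−2, −74>−100 | $T(y)-3$ |
| 7 | 7 6 3 5 O 8 9 4 | 175>90, 48>36, 18>15, F, 0<39, −40<−29, −85>−116 | 1 |
| 8 | 7 6 3 O 8 9 5 4 | 175>90, 48>36, 18>0, 0<39, 0>−29, −29>−40, −85>−116 | $N$ |
| 9 | 7 6 3 8 O 9 5 4 | 175>90, 48>36, 18<63, −6<0, −6<−2, −33>−70, −85>−116 | 1 |
| 10 | 7 6 8 O 9 3 5 4 | 175>90, 48<111, H, 0>−2, −2>−6, −33>−70, −85>−116 | 1 |
| 11 | 7 8 6 O 9 3 5 4 | 175>167, 111>48, H, 0>−2, −2>−6, −33>−70, −85>−116 | $T(y+a)-1$ |
| 12 | 7 8 6 O 9 3 5 4 | 175>167, 111>48, F, 0<52, −54<−15, −72<−55, −102>−112 | 1 |
| 13 | 7 8 O 9 3 5 6 4 | 175>167, 111>0, 0<52, 0>−15, −15>−40, −55>−72, −102>−112 | $N$ |
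| 14 | 7 8 9 O 3 5 6 4 | 175>167, 111<124, 39>0, 0>−15, −15>−40, −55>−72, −102>−112 | 1 |
| 15 | 7 9 8 O 3 5 6 4 | 175<187, 112>95, 39>0, 0>−15, −15>−40, −55>−72, −102>−112 | 1 |

Row 1 takes O to nominal position 25, so it ends sorted by (c). Row 2 returns it unchanged to position 21, by (b). By (a), rows 3–6 then execute a run of $I$ from $y$. Since $T(y)\ge3$, trigger 5 holds throughout these rows, and it fires in row 7.

Row 8 takes O to position 24 and sorts it again. Row 9 returns it unchanged to position 21, now preceded by item 8. Rows 10–11 therefore execute a run of $I$ from $y+a$. Trigger 6 fires in row 12, and the new leader, item 9, first reaches the front in row 15. Summing the last column gives (3).

If $I$ rejects $y$, row 6 repeats forever. If $I$ accepts $y$ and rejects $y+a$, row 11 repeats forever. This proves (M4) and the acceptance rule.

It remains to check (M1)–(M3) at scale $\Lambda$. The total cost is at most $42\Lambda+51L$, and (M1) follows. The intercepts are within $0.06\Lambda^2$ of $d_j\Lambda^2$ for large items and of $0$ for small items, and they equal $d_j\Lambda^2$ for large items that are not triggers. This gives (M2) and the stated intercept bounds.

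For two small items, (M3) is inherited from $I$. For any other pair, the costs differ by at least $0.99\Lambda$ and the intercepts by at most $188\Lambda^2$. So the cheaper item has the higher line for $t\ge200\Lambda$.

Finally, a leader in front is compared at $t=y$, where its value is $187\Lambda^2-9\Lambda y>175\Lambda^2$. It therefore stays there. ∎

## Appendix D: Proof of Lemma 3.3

### 1) Recording the answer in the last position

Use the frame of Appendix C with $\Lambda=10^4L$, $a=0$, $h=5$, labels $1,2,3,4$, values $(d_1,d_2,d_3,d_4)=(4,6,12,16)$, and trigger 2. Call the resulting line list $B$. Its run from an offset $y$ accepted by $I$ begins as in Table II.

**Table II. The list $B$.**

| Row | Order before the pass | Comparisons | Real passes |
|---|---|---|---|
| 1 | O 1 2 3 4 | 0<4, 0<4, 0<3, 0>−8 | $N$ |
| 2 | 1 2 3 O 4 | 4<6, 2<6, −1<0, −1>−4 | 1 |
| 3 | 2 3 O 1 4 | 6<12, H, 0>−1, −1>−4 | 1 |
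| 4 | 3 2 O 1 4 | 12>6, H, 0>−1, −1>−4 | $T(y)-1$ |
| 5 | 3 2 O 1 4 | 12>6, F, 0<1, −2<0 | 1 |

As before, rows 3–4 execute a run of $I$ from $y$. If $I$ rejects $y$, row 4 repeats forever and item 4 is always last. If $I$ accepts $y$, item 4 leaves the last position in pass $N+T(y)+2\le3U$.

In the latter case, item 4 never becomes last again. To see this, let $S$ be the total cost of $B$, write $K_i$ for its lines, and put $E_i=K_i(y+S-c_i)$. The last two items $i,j$ are compared at $t=y+S-c_i-c_j$, where
$$K_j(t)-K_i(t)=E_j-E_i.$$
So the $E$-value of the last item never increases, and it decreases strictly in row 5.

We also have $Y+S\le11\Lambda$, and
$$|K_i(t)|\le100\Lambda^2\qquad(i\in B,\ 0\le t\le11\Lambda). \tag{9}$$
The list $B$ satisfies (M3) at scale $\Lambda$, by the argument at the end of Appendix C.

### 2) Reading the answer after a delay

Let $W$ be a timer of depth $m$, built from a test of scale $10^3\Lambda$ and range $11\Lambda$. Its scale is $\Delta=10^{4m+3}\Lambda$, and all its items cost more than those of $B$. Since $m\ge1$, its leader $Z$ has the line $K_Z(t)=187\Delta^2-9\Delta t$, and its other intercepts are at most $175\Delta^2$.

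The new module is the union of $B$ and $W$, after adding the integer
$$\Theta=K_Z(S-3.5\Lambda)$$
to every line of $B$. This addition changes no comparison inside $B$. On $[0,11\Lambda]$, the raised lines lie between $186\Delta^2$ and $188\Delta^2$. So no item of $W$ other than $Z$ can be the first to cross the boundary between the lists.

The two lists therefore run independently for the first $T_m\ge2^m\ge3U$ passes, $B$ from offset $y$ and $W$ from offset $y+S$. At the end of these passes, $Z$ reaches the front of $W$. By (9), when $Z$ meets an item of $B$ at $t\in[0,11\Lambda]$, its line minus the raised line of that item is within $100\Lambda^2$ of
$$9\Delta(S-3.5\Lambda-t). \tag{10}$$

Suppose that $I$ rejects $y$. The last item of $B$ costs $4\Lambda$, so $Z$ meets it at $t=y+S-4\Lambda$. Then (10) is at least $4\Delta\Lambda>100\Lambda^2$, and $Z$ moves left. Its later comparisons have smaller $t$, so it moves left in every pass. It reaches the front at time $T_m+N+4$.

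Suppose instead that $I$ accepts $y$. From pass $T_m$ on, the last item of $B$ costs at most $3\Lambda$. Then $t\ge S-3\Lambda$, and (10) is at most $-4\Delta\Lambda$. No item ever crosses the boundary, so the new module rejects $y$. This proves (M4).

At scale $\Delta$, condition (M1) holds because the total cost is below $43\Delta$, and (M2) follows from the bounds above. Condition (M3) holds within each list. An item of $B$ has both a smaller cost and a higher intercept than every item of $W$ other than $Z$. Compared with $Z$, its cost is smaller by at least $8\Delta$ and its intercept is smaller by at most $\Delta^2$. So (M3) holds between the lists as well.

The number of items is $(N+4)+(7m+4)$. Since $2^m<6U$, both this number and $T_m+N+4$ are at most $300U$, by (4). ∎

## Appendix E: Proof of Theorem 4.1

### 1) Reduction to a problem on costs alone

For positive costs $c_1,\dots,c_n$ with partial sums $C_j$ and $C_0=0$, define
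$$w_j=c_j\varphi(c_j/C_j)=\frac{C_j}{\rho}\Big(1-\Big(\frac{C_{j-1}}{C_j}\Big)^{\rho}\Big),\qquad V=\sum_jw_jC_j^\rho. \tag{11}$$
Let $V^*$ be the minimum weighted moment over all orders, with these weights held fixed. We claim that
$$\Gamma(\rho)=\sup V/V^*, \tag{12}$$
where the supremum is over all finite cost sequences.

Number the choices along a stable strategy, and put $u_j=p_j/w_j=\pi_j(C_j)$ and $u_{M+1}=0$. Each $\pi_j$ is decreasing, so stability gives
$$u_{j+1}\le\pi_j(C_{j+1})\le u_j\qquad(j<M).$$
Let $V_n$ and $V_n^*$ refer to the first $n$ costs. The moment of the stable strategy is $\sum_n(u_n-u_{n+1})V_n$. Deleting choices can only lower the accumulated costs of the others, so every strategy has moment at least $\sum_n(u_n-u_{n+1})V_n^*$. This proves "$\le$" in (12).

Conversely, take any cost sequence and insert a choice of cost $\delta$ between each two consecutive choices. Give the first choice weight $w_1$, and define the other weights successively so that (1) is an equality for every adjacent pair. This order is stable. As $\delta\to0$, induction using (2) shows that each inserted choice has weight $(1+o(1))\delta$, and that the $j$-th original choice has weight tending to $w_j$. The ratio to the optimum tends to $V/V^*$, which proves (12).

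From now on, scale the costs so that $C_n=1$. Since $V=\sum_j\int_{C_{j-1}}^{C_j}C_jt^{\rho-1}dt$, we have
$$\frac1{\rho+1}\le V\le\frac1\rho. \tag{13}$$

### 2) Bounds for every $\rho>1$

We have $w_j\ge c_j/\rho$. Every order therefore has weighted moment at least $\rho^{-1}\int_0^1t^\rho dt=1/(\rho(\rho+1))$. Together with (12) and (13), this gives $\Gamma(\rho)\le\rho+1$.

For the lower bound, take a sequence $(x_k)$ as in (6). Put $C_k=\min\{x_k/\rho,1\}$, stopping when the value $1$ is first reached. By (11), $w_k\le x_k/\rho^2$. Guessing in reverse order gives
$$V^*\le\sum_kw_k(1-C_{k-1})^\rho\le\rho^{-2}\sum_kx_ke^{-x_{k-1}}.$$
Taking the infimum over sequences and using (12) and (13), we obtain $\Gamma(\rho)\ge\rho^2/(\kappa(\rho+1))$.

### 3) The leading constant

It remains to prove that $\rho^2V^*\ge\kappa-o(1)$, uniformly over cost sequences. Fix $H>2$. Below, $o(1)$ refers to $\rho\to\infty$ and depends only on $\rho$ and $H$. We may assume that $\rho>H$ and $\rho^2V^*\le\kappa$.

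Take an order attaining $V^*$. Let $s_j$ be $\rho$ times the total cost of the choices after $j$ in this order, and let $J=\{j:s_j\le H\}$. The set $J$ is a final segment with $\rho\sum_{j\in J}c_j>H$, and
$$V^*\ge\sum_{j\in J}w_j(1-s_j/\rho)^\rho\ge(1-o(1))\sum_{j\in J}w_je^{-s_j}. \tag{14}$$

Call $j$ *thin* if $c_j/C_j<\rho^{-1/2}$, and *thick* otherwise, where $C_j$ still refers to the original order. By (11) and the monotonicity of $\varphi$,
$$w_j\ge(1-e^{-\sqrt\rho})\frac{c_j}{\sqrt\rho}\quad\text{for thin }j,\qquad w_j\ge(1-e^{-\sqrt\rho})\frac{C_j}{\rho}\quad\text{for thick }j. \tag{15}$$
Let $\eta$ be $\rho$ times the total cost of the thin choices in $J$. Equations (14) and (15) give $\kappa\ge(1-o(1))e^{-H}\sqrt\rho\,\eta$, so $\eta=o(1)$.

Scan the thick choices of $J$ from last to first. Let $x_1<\dots<x_r$ be the successive record values of $\rho C_j$, and put $x_0=0$. Any set of choices with $\rho C_j\le x$ has total cost at most $x/\rho$. Hence the choice that sets the $k$-th record has $s_j\le x_{k-1}+\eta$. For the same reason, $x_r\ge H-\eta\ge H-1$ for large $\rho$. Keeping only the record choices in (14) and using (15), we get
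$$\rho^2V^*\ge(1-o(1))\sum_{k=1}^rx_ke^{-x_{k-1}}.$$

Extend the sequence by $x_{r+i}=x_r+i$. Since $x_r\ge H-1$, the added terms in (6) sum to $O(He^{-H})$. The finite sum is therefore at least $\kappa-O(He^{-H})$. Letting first $\rho$ and then $H$ tend to infinity proves the uniform bound. With (12) and (13), it gives $\limsup_{\rho\to\infty}\Gamma(\rho)/\rho\le1/\kappa$. ∎

## References

[1] S. S. Arslan and E. Haytaoglu, "Guessing cost: Bounds and applications to data repair in distributed storage," arXiv:2005.06666.

[2] J. L. Massey, "Guessing and entropy," in *Proc. IEEE ISIT*, 1994, p. 204.

[3] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, pp. 99–105, 1996.

[4] W. E. Smith, "Various optimizers for single-stage production," *Naval Res. Logist. Quart.*, vol. 3, pp. 59–66, 1956.

[5] N. Bansal, C. Dürr, N. K. Thang and Ó. C. Vásquez, "The local-global conjecture for scheduling with non-linear cost," *J. Scheduling*, vol. 20, 2017. arXiv:1304.6188.

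[6] W. Höhn and T. Jacobs, "On the performance of Smith's rule in single-machine scheduling with nonlinear cost," *ACM Trans. Algorithms*, vol. 11, no. 4, 2015.

[7] N. Megow and J. Verschae, "Dual techniques for scheduling on a machine with varying speed," arXiv:1211.6216.

[8] L. Rohwedder, A. Safari and T. Vredeveld, "A k-swap local search for makespan scheduling," arXiv:2401.05956.

[9] A. Vattani, "k-means requires exponentially many iterations even in the plane," *Discrete Comput. Geom.*, vol. 45, 2011.

[10] Y. Disser and M. Skutella, "The simplex algorithm is NP-mighty," in *Proc. ACM-SIAM SODA*, 2015.

[11] C. H. Papadimitriou, A. A. Schäffer and M. Yannakakis, "On the complexity of local search," in *Proc. ACM STOC*, 1990.

[12] J. Fearnley and R. Savani, "The complexity of the simplex method," in *Proc. ACM STOC*, 2015.

[13] E. L. Lawler, "Optimal sequencing of a single machine subject to precedence constraints," *Management Sci.*, vol. 19, 1973.

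[14] S. Travers, "The complexity of membership problems for circuits over sets of integers," *Theoret. Comput. Sci.*, vol. 369, 2006.

[15] L. J. Stockmeyer and A. R. Meyer, "Word problems requiring exponential time," in *Proc. ACM STOC*, 1973.

[16] Y. Baryshnikov and V. Zharnitsky, "Search on the brink of chaos," *Nonlinearity*, vol. 25, 2012.
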